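# Strong convergence of Halpern-type proximal point algorithms in CAT(0) spaces: a sharp threshold for random anchoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study which parameter sequences make the Halpern-type proximal point algorithm converge strongly in every complete CAT(0) space, whenever a common solution of the monotone inclusion and fixed point problems exists. We replace the bounded variation condition on the parameters by an infinite hierarchy of weaker correlation conditions, and we show that no finite part of the hierarchy suffices. Suppose next that the anchor is used at step $n$ independently with probability $q_n$, where $\{q_n\}$ is nonincreasing and not summable, and that its $j$th use has weight $1/(j+1)$. Almost surely, these parameters work simultaneously in all complete CAT(0) spaces if and only if $q_n=n^{-o(1)}$. For $q_n=n^{-\gamma}$ with $0<\gamma<1$, they almost surely work for all nonexpansive mappings with a fixed point in all Hilbert spaces, but fail for an isometry of a finite-dimensional CAT(0) space. The counterexamples rest on a geometric theorem: the order complex of every meet-semilattice of finite height has a piecewise spherical CAT(1) metric with all edges shorter than $\pi/2$.

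**Keywords** Halpern iteration · Monotone inclusion problem · Nonexpansive mapping · CAT(0) space · Semilattice · Random set

**Mathematics Subject Classification** 47H09 · 47J25 · 47H25 · 53C23

## 1 Introduction

Let $(X,d)$ be a geodesic metric space. Write $tx\oplus(1-t)y$ for the point at distance $(1-t)d(x,y)$ from $x$ on a geodesic from $x$ to $y$. The space is CAT(0) if

$$d^2(tx\oplus(1-t)y,z)\le t\,d^2(x,z)+(1-t)d^2(y,z)-t(1-t)d^2(x,y) \tag{1.1}$$

for all $x,y,z\in X$ and $t\in[0,1]$. Hilbert spaces, Hadamard manifolds, trees and Euclidean buildings are of this kind.

Starting from the quasilinearization of Berg and Nikolaev [2], Kakavandi and Amini [1] attached to a complete CAT(0) space a dual $X^*$, with elements $[t\overrightarrow{ab}]$. An operator $A:X\to2^{X^*}$ is monotone if $\langle x^*-y^*,\overrightarrow{yx}\rangle\ge0$ whenever $x^*\in Ax$ and $y^*\in Ay$. Its resolvent $J_\lambda$ sends $x$ to the point $z$ with $[\lambda^{-1}\overrightarrow{zx}]\in Az$. The range condition asks that this point exist for all $x$ and all $\lambda>0$ (see [11]).

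The iterates of a resolvent need not converge strongly. Kamimura and Takahashi [10] in Hilbert spaces, and Ranjbar and Khatibzadeh [17] in CAT(0) spaces, restored strong convergence by means of an anchor $u$. Ugwunnadi, Izuchukwu and Mewomo [22] considered a nonexpansive mapping $T$ and monotone operators $A_1,\dots,A_N$ satisfying the range condition, with

$$\Gamma:=F(T)\cap\bigcap_{i=1}^NA_i^{-1}(0)\neq\emptyset,$$

where $F(T)$ is the fixed point set of $T$. They showed that

$$x_{n+1}=\alpha_nu\oplus(1-\alpha_n)\,T J^N_\lambda\cdots J^1_\lambda x_n \tag{1.2}$$

converges strongly to a point of $\Gamma$ if $\{\alpha_n\}\subset[0,1]$ satisfies

C1: $\alpha_n\to0$;  C2: $\sum\alpha_n=\infty$;  C3: $\sum|\alpha_{n+1}-\alpha_n|<\infty$.

Algorithm (1.2) is Halpern's iteration

$$x_{n+1}=\alpha_nu\oplus(1-\alpha_n)Ux_n \tag{1.3}$$

for a nonexpansive mapping $U$ with $F(U)=\Gamma$. Conversely, (1.3) is the case $A_i=0$ of (1.2). Following Halpern [9], call $\{\alpha_n\}$ *acceptable* for a class of spaces if (1.3) converges to the point of $F(U)$ nearest to $u$, for every space in the class, every nonexpansive $U$ with a fixed point, and all $u,x_1$.

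Halpern observed that C1 and C2 are necessary. They are not sufficient, as Suzuki [21] showed in answer to a question of Reich. Sufficient additional conditions were found by Lions [15], by Wittmann [23], who introduced C3, and by Xu [24], who used $\alpha_n/\alpha_{n+1}\to1$. Saejung [18] carried the last two to CAT(0) spaces, and Kohlenbach and Leuştean [13] gave a quantitative analysis there.

All these conditions control the variation of $\{\alpha_n\}$, and none distinguishes CAT(0) spaces from Hilbert spaces. This leaves two questions. How much of C3 is needed? Does the answer depend on the geometry?

For a finitely supported $a:\mathbb Z\to[0,\infty)$ and $m\ge1$, put

$$V_m(a)=\sum_{h\in\mathbb Z^m}\Big|\sum_{k\in\mathbb Z}\big(a(k+1)-a(k)\big)\,a(k+h_1)\cdots a(k+h_m)\Big| .$$

A *window* is a finite interval $I$ of positive integers with $\sum_{k\in I}\alpha_k\le1$. Let $\alpha^I$ equal $\alpha$ on $I$ and $0$ elsewhere. Our conditions are

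C3($m$): $V_m(\alpha^I)\to0$ as $\min I\to\infty$, uniformly over windows $I$.

Since $V_m(a)\le\|a\|_1^m\sum_k|a(k+1)-a(k)|$, condition C1 together with either C3 or Xu's condition implies C3($m$) for every $m$. The new conditions permit cancellation in the sum over $k$. They can hold even when the anchor is used only on a set of density zero.

In this paper we prove the following.

1. Conditions C1, C2 and C3($m$) for all $m$ imply strong convergence of (1.2) in every complete CAT(0) space (Theorem 3.3). Finitely many values of $m$ never suffice (Corollary 3.9).
2. Let the anchor be used at step $n$ independently with probability $q_n$, where $\{q_n\}$ is nonincreasing and $\sum q_n=\infty$, and give its $j$th use the weight $1/(j+1)$. Almost surely, the resulting sequence is acceptable for complete CAT(0) spaces if and only if $q_n=n^{-o(1)}$ (Theorem 3.7).
3. For $q_n=n^{-\gamma}$ with $0<\gamma<1$, that sequence is almost surely acceptable for Hilbert spaces (Theorem 3.8). Thus Halpern's parameter problem has different answers in Hilbert spaces and in CAT(0) spaces. The difference already appears in dimension two (Section 4.2).

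We do not characterize all acceptable deterministic sequences. The spaces in our counterexamples depend on the sequence and are not locally compact.

The convergence proof combines an inequality in the style of Shioji and Takahashi [19] with Sturm's inductive means [20], applied to finitely many times sampled from a window.

The counterexamples use Theorem 3.5, which metrizes the order complex of an arbitrary semilattice of finite height. The closest earlier work concerns the orthoscheme complexes of Brady and McCammond [4]. These are CAT(0) for modular lattices [6], but not for all lattices. For general graded lattices, Haettel [8] obtained injective metrics instead. Perturbing a complex that has no closed geodesic of length at most $2\pi$ is an idea from Moussong's thesis [16]. Cones over graphs of large girth were used by Gromov and by Kondo [14] in the study of expanders. Random sparse sets of times go back to Erdős and Rényi [7] and, in ergodic theory, to Bourgain [3].

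## 2 Preliminary

In a complete CAT(0) space, balls and fixed point sets of nonexpansive mappings are closed and convex, and the distance to a convex set is a convex function. Any four points satisfy (see [2])

$$d^2(z_1,z_3)+d^2(z_2,z_4)\le d^2(z_1,z_2)+d^2(z_2,z_3)+d^2(z_3,z_4)+d^2(z_4,z_1). \tag{2.1}$$

**Lemma 2.1** [11, 22] *Let $T$ be nonexpansive and let $A_1,\dots,A_N$ be monotone operators satisfying the range condition. If $\Gamma\neq\emptyset$, then $U=TJ_\lambda^N\cdots J_\lambda^1$ is nonexpansive and $F(U)=\Gamma$.*

Whenever (1.3) is considered, $p$ denotes the point of $F(U)$ nearest to $u$, and $r=d(u,p)$. We fix a closed ball $B$, with centre $p$ and radius $R>0$, containing $u$ and $x_1$. It is invariant under $U$ and contains every $x_n$.

**Lemma 2.2** *For each $\delta>0$ there is a bounded function $\varphi:B\to\mathbb R$ such that*

$$d^2(u,Uy)\ge r^2-\delta+\varphi(Uy)-\varphi(y)\qquad(y\in B).$$

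*Proof* For $t\in(0,1)$, let $z_t\in B$ solve $z_t=tu\oplus(1-t)Uz_t$. By Kirk's theorem [12] (see also [18]), $z_t\to p$ as $t\to0$. From (1.1),

$$d^2(z_t,Uy)\le t\,d^2(u,Uy)+d^2(z_t,y)-t(1-t)d^2(u,Uz_t).$$

Choose $t$ with $(1-t)d^2(u,Uz_t)\ge r^2-\delta$, and put $\varphi=d^2(z_t,\cdot)/t$. $\square$

**Lemma 2.3** *If $a\ge0$ is supported in an interval of $n$ integers, then*

$$V_m(a)\le\big(2n\|a\|_2^2\big)^{m/2}\,\eta,\qquad\text{where }\ \eta=\max_{|z|=1}\Big|(1-z)\sum_ka(k)z^k\Big| .$$

*Proof* Write $h=(t,t+g_2,\dots,t+g_m)$ and $\Phi_g(k)=a(k)a(k+g_2)\cdots a(k+g_m)$. The sum $\sum_k(a(k+1)-a(k))\Phi_g(k+t)$ is nonzero for at most $2n$ values of $t$. By the Cauchy–Schwarz inequality and Parseval's identity, its $\ell^1$-norm in $t$ is at most $(2n)^{1/2}\eta\|\Phi_g\|_2$. At most $(2n)^{m-1}$ of the $\Phi_g$ are nonzero, and $\sum_g\|\Phi_g\|_2^2=\|a\|_2^{2m}$. Apply the Cauchy–Schwarz inequality to the sum over $g$. $\square$

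**Definition 2.4** Let $M\ge2$. A set $S\subset\mathbb N$ is *$M$-thin* if it contains no sumset $P+P'$ with $P,P'\subset\mathbb Z$ and $|P|=|P'|=M$.

For an infinite set $S\subset\mathbb N$, put

$$s_n=|S\cap[1,n]|,\qquad \alpha_n^S=\frac{\mathbf 1_S(n)}{1+s_n}.$$

The sequence $\alpha^S$ always satisfies C1 and C2. For $S=\mathbb N$ it is $1/(n+1)$.

**Lemma 2.5** *Let $S$ contain each $n\in\mathbb N$ independently with probability $q_n$, and suppose that $\bar s_n:=q_1+\dots+q_n\to\infty$. Fix $\gamma>0$. Then, almost surely:*

(i) *$s_n/\bar s_n\to1$;*

(ii) *$W_n:=\max_{l\le n}\max_{|z|=1}\big|\sum_{k\le l}(\mathbf 1_S(k)-q_k)z^k\big|=O\big(\sqrt{\bar s_n\log n}+\log n\big)$;*

(iii) *the set $\{k\in S:q_k\le k^{-\gamma}\}$ becomes $M$-thin after finitely many elements are removed, where $M$ depends only on $\gamma$.*

*Proof* Part (i) is Kolmogorov's strong law. For (ii), apply Bernstein's inequality to the sum over $k\le l$ at the $l^2$th roots of unity, and then the Borel–Cantelli lemma. The derivative of this sum is bounded by $l^2$, so passing to an arbitrary $z$ costs $O(1)$.

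For (iii), fix an integer $l\ge2$ with $\gamma l>2$. Consider tuples $(a_1,\dots,a_l,b_1,\dots,b_l)$ of positive integers for which the $l^2$ numbers $a_i+b_j-1$ are distinct and lie in the given set. Since $a+b-1\ge\sqrt{ab}$, the expected number of such tuples is at most

$$\Big(\sum_{a\ge1}a^{-\gamma l/2}\Big)^{2l}<\infty .$$

Hence, almost surely, some tail of the set admits no such tuple.

Suppose this tail contains $P+P'$ with $|P|=|P'|=l^3$. We may assume $\min P'=0$. Choose distinct $a_1,\dots,a_l\in P$. Then choose $b_1-1,\dots,b_l-1\in P'$ one at a time, keeping all sums distinct. Each choice excludes fewer than $l^3$ values, so we obtain a tuple, a contradiction. Thus $M=l^3$ works. $\square$

We need the following facts from [5].

**Lemma 2.6**

(i) [5, II.2.13] *In a CAT(0) space, the convex hull of two geodesic lines at bounded distance is a flat strip.*

(ii) [5, II.11.1] *Attaching complete CAT(0) spaces to a complete CAT(0) space, along isometric closed convex subsets, gives a CAT(0) space in which all the pieces are convex.*

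(iii) [5, II.3.14] *The Euclidean cone over $\Sigma$ is CAT(0) if and only if $\Sigma$ is CAT(1).*

(iv) [5, II.1.4] *In a CAT(1) space, a local geodesic of length at most $\pi$ is a geodesic.*

(v) [5, I.7.19, I.7.28, II.5.4] *Let $\Sigma$ be a piecewise spherical simplicial complex with finitely many shapes of simplices. Its components are complete geodesic spaces. Two points at distance at most $\pi$ are joined by a geodesic contained in a number of simplices bounded in terms of the shapes alone. Moreover, $\Sigma$ is CAT(1) if and only if its vertex links are CAT(1) and it contains no isometrically embedded circle of length less than $2\pi$.*

**Definition 2.7** Let $\Lambda$ be a finite interval of positive integers. A *$\Lambda$-semilattice* is a partially ordered set $L$ with a strictly increasing rank function $\rho:L\to\Lambda$, in which any two elements $e,f$ with a common lower bound have a greatest one, $e\wedge f$. Empty $\Lambda$ and $L$ are allowed.

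Given $\varepsilon_1,\varepsilon_2,\ldots\in[0,1/3)$, let $Q_\Lambda$ be the symmetric tridiagonal matrix indexed by $\Lambda$ with diagonal entries $1$ and $(i,i+1)$ entries $-\varepsilon_i$. The matrix

$$G_\Lambda=Q_\Lambda^{-1}=\sum_{k\ge0}(\mathrm{Id}-Q_\Lambda)^k$$

is positive definite. All its entries are positive if the $\varepsilon_i$ occurring in $Q_\Lambda$ are positive.

Let $X_\Lambda(L)$ be the set of formal sums $\sum t_ee$, with $t_e\ge0$, whose support is a chain in $L$. Each chain spans a Euclidean simplicial cone with $\langle e,f\rangle=(G_\Lambda)_{\rho(e)\rho(f)}$. We give $X_\Lambda(L)$ the resulting length metric.

The space $X_\Lambda(L)$ is the Euclidean cone, with apex $o$, over its unit sphere $\Sigma_\Lambda(L)$. This sphere is the order complex of $L$, with a piecewise spherical metric having finitely many shapes. In particular, $X_\Lambda(L)$ is complete.

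## 3 Main results

We first reduce the convergence of (1.3) to an inequality along orbits of $U$.

**Lemma 3.1** *Assume C1 and C2, and let $\theta\ge0$. Suppose that for each $\varepsilon\in(0,1/2)$,*

$$\inf_{y\in B}\ \frac1\sigma\sum_{k=a}^b\alpha_k\,d^2(u,U^{k-a}y)\ge r^2-\theta-o(1)\qquad(a\to\infty), \tag{3.1}$$

*uniformly over intervals $[a,b]$ with $\sigma:=\sum_{k=a}^b\alpha_k\in[\varepsilon,2\varepsilon]$. Then the sequence (1.3) satisfies $\limsup d^2(x_n,p)\le\theta$.*

*Proof* Put $e_k=d^2(x_k,p)$. By (1.1),

$$e_{k+1}-e_k\le\alpha_k\big(r^2-e_k-(1-\alpha_k)d^2(u,Ux_k)\big). \tag{3.2}$$

By C1 and C2, a tail of $\mathbb N$ splits into consecutive intervals $[a,b]$ with $\sigma\in[\varepsilon,2\varepsilon]$, on which $\alpha_k\le\varepsilon$. Let $k\in[a,b]$. Since $e_{k+1}-e_k\le\alpha_kR^2$,

$$e_{b+1}-2\varepsilon R^2\le e_k\le e_a+2\varepsilon R^2. \tag{3.3}$$

Also $d(x_{k+1},Ux_k)\le2R\alpha_k$. With $y=Ux_a$, this gives $d(Ux_k,U^{k-a}y)\le4R\varepsilon$, and so

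$$(1-\alpha_k)d^2(u,Ux_k)\ge d^2(u,U^{k-a}y)-20R^2\varepsilon .$$

Sum (3.2) over $[a,b]$ and use (3.1) and (3.3). For large $a$ we obtain

$$e_{b+1}-e_a\le\sigma(\theta'-e_{b+1}),\qquad\text{where }\theta'=\theta+23R^2\varepsilon .$$

Thus $(e_{b+1}-\theta')_+\le(1+\varepsilon)^{-1}(e_a-\theta')_+$. By (3.3), $\limsup e_n\le\theta+25R^2\varepsilon$. Let $\varepsilon\to0$. $\square$

For $m\ge1$ put

$$\theta_m=\frac1{m+1}\sum_{i=1}^{m+1}\frac1i .$$

Note that $\theta_m\to0$.

**Theorem 3.2** *Let $U$ be a nonexpansive mapping with a fixed point on a complete CAT(0) space, and let $u,r,B$ be as in Section 2. For $m\ge1$ and $\delta>0$ there is a constant $C$ such that, for every finitely supported probability $\mu$ on $\{0,1,2,\dots\}$ and every $y\in B$,*

$$\sum_k\mu(k)\,d^2(u,U^ky)\ge(1-\theta_m)r^2-\delta-C\big(V_m(\mu)+\|\mu\|_\infty\big).$$

*Proof* Put $M=m+1$. For a strictly increasing $\mathbf k=(k_1,\dots,k_M)\in\mathbb Z^M$, define points of $B$ by $z_1=u$ and

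$$w_i=U^{k_i-k_{i-1}}z_{i-1},\qquad z_i=\tfrac1i\,u\oplus\big(1-\tfrac1i\big)w_i\qquad(2\le i\le M).$$

They do not depend on $y$, and they depend on $\mathbf k$ only through the differences of its coordinates.

Suppose $k_1\ge0$ and put $y_i=U^{k_i}y$. Then $d(w_i,y_i)\le d(z_{i-1},y_{i-1})$, so (1.1) gives

$$i\,d^2(z_i,y_i)\le d^2(u,y_i)+(i-1)d^2(z_{i-1},y_{i-1})-\big(1-\tfrac1i\big)d^2(u,w_i).$$

Summing over $i$, we get

$$\sum_{i=1}^Md^2(u,U^{k_i}y)\ge\sum_{i=2}^M\big(1-\tfrac1i\big)d^2(u,w_i(\mathbf k)). \tag{3.4}$$

We average (3.4) with the weights $\pi(\mathbf k)=\prod_j\mu(k_j)$. Call $\mathbf k$ *separated* if any two of its coordinates differ by at least $2$. The other tuples have total weight $\tau\le3M^2\|\mu\|_\infty$. If $\mathcal E$ is the set of increasing separated tuples, then $M!\,\pi(\mathcal E)=1-\tau$.

Take $\varphi$ from Lemma 2.2 and fix $i\ge2$. Put $\Psi(\mathbf k)=\varphi(w_i(\mathbf k))$ if $\mathbf k$ is strictly increasing, and $\Psi(\mathbf k)=0$ otherwise. Let $\mathbf e_i$ be the $i$th unit vector. For $\mathbf k\in\mathcal E$ we have $w_i(\mathbf k)=Uw_i(\mathbf k-\mathbf e_i)$, and therefore

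$$d^2(u,w_i(\mathbf k))\ge r^2-\delta+\Psi(\mathbf k)-\Psi(\mathbf k-\mathbf e_i). \tag{3.5}$$

Summation by parts gives

$$\sum_{\mathbf k\in\mathbb Z^M}\pi(\mathbf k)\big(\Psi(\mathbf k)-\Psi(\mathbf k-\mathbf e_i)\big)=\sum_{\mathbf k\in\mathbb Z^M}\Psi(\mathbf k)\big(\mu(k_i)-\mu(k_i+1)\big)\prod_{j\ne i}\mu(k_j).$$

The value $\Psi(\mathbf k)$ depends only on the differences $h_j=k_j-k_i$. Summing first over $k_i$ with $h$ fixed, we see that the right side has modulus at most $\|\varphi\|_\infty V_m(\mu)$.

If $\mathbf k$ is separated but not increasing, then $\Psi(\mathbf k)=\Psi(\mathbf k-\mathbf e_i)=0$. So restricting the left side to $\mathcal E$ changes it by at most $2\tau\|\varphi\|_\infty$. By (3.5),

$$M!\sum_{\mathbf k\in\mathcal E}\pi(\mathbf k)d^2(u,w_i(\mathbf k))\ge r^2-\delta-\tau r^2-M!\,\|\varphi\|_\infty\big(V_m(\mu)+2\tau\big). \tag{3.6}$$

Finally, by symmetry,

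$$M\sum_k\mu(k)d^2(u,U^ky)\ge M!\sum_{\mathbf k\in\mathcal E}\pi(\mathbf k)\sum_{i=1}^Md^2(u,U^{k_i}y).$$

Combine this with (3.4), (3.6) and $\sum_{i=2}^M(1-1/i)=M(1-\theta_m)$. $\square$

**Theorem 3.3** *Let $X$ be a complete CAT(0) space, $T:X\to X$ a nonexpansive mapping, and $A_1,\dots,A_N$ monotone operators satisfying the range condition, with $\Gamma\ne\emptyset$. Let $\{x_n\}$ be generated by (1.2), where $u,x_1\in X$, $\lambda>0$, and $\{\alpha_n\}$ satisfies C1 and C2. Let $p$ be the point of $\Gamma$ nearest to $u$.*

(i) *If C3($m$) holds, then $\limsup d^2(x_n,p)\le\theta_m\,d^2(u,p)$.*

(ii) *If C3($m$) holds for infinitely many $m$, then $\{x_n\}$ converges strongly to $p$.*

*Proof* By Lemma 2.1, we may work with (1.3). For an interval $I=[a,b]$ as in Lemma 3.1, put $\mu(k)=\alpha^I(a+k)/\sigma$. As $a\to\infty$, C1 gives $\|\mu\|_\infty\to0$, and C3($m$) gives

$$V_m(\mu)\le\varepsilon^{-m-1}V_m(\alpha^I)\to0 .$$

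Since $\delta$ is arbitrary, Theorem 3.2 yields (3.1) with $\theta=\theta_mr^2$. This proves (i), and (ii) follows because $\theta_m\to0$. $\square$

**Corollary 3.4** *Let $S\subset\mathbb N$ be infinite, and put*

$$E_n=\max_{l\le n}\max_{|z|=1}\Big|(1-z)\sum_{k\in S,\,k\le l}z^k\Big| .$$

*Then $\alpha^S$ satisfies C3($m$) provided that*

$$\frac{E_n}{s_n}\Big(\frac n{s_n}\Big)^{m/2}\to0. \tag{3.7}$$

*In particular, if $s_n=n^{1-o(1)}$ and $E_n=O(n^{1-c})$ for some $c>0$, then $\alpha^S$ is acceptable for complete CAT(0) spaces.*

*Proof* On a window $I=[a,b]$, the sum of $\alpha=\alpha^S$ is at least $\log\frac{s_b+2}{s_a+2}$ and at most $1$. Hence

$$s_b\le6(1+s_a). \tag{3.8}$$

It follows that $\|\alpha^I\|_2^2\le6/s_b$. The weights $1/(1+s_k)$ are nonincreasing, so Abel summation gives $|(1-z)\sum_{k\in I}\alpha_kz^k|\le12E_b/s_b$. Now apply Lemma 2.3 and Theorem 3.3. $\square$

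We turn to the spaces in which the algorithm fails.

**Theorem 3.5** *The numbers $\varepsilon_1,\varepsilon_2,\dots$ can be chosen positive in such a way that $X_\Lambda(L)$ is a complete CAT(0) space for every finite interval $\Lambda$ and every $\Lambda$-semilattice $L$. With this choice, $\Sigma_\Lambda(L)$ is CAT(1) and all its edges are shorter than $\pi/2$.*

*Proof* Call $\Lambda$ *good* if, for every $\Lambda$-semilattice $L$, the space $X_\Lambda(L)$ is CAT(0) and contains no isometrically embedded Euclidean disc centred at $o$. By dilation, such a disc extends to a flat plane through $o$. We shall make every interval good. Intervals with at most one element are good, since the spaces are then trees.

We begin with two observations.

(a) *Local structure.* Let $z\ne o$ have support $e_1<\dots<e_k$. Let $L_0,\dots,L_k$ be the sets of elements strictly below $e_1$, strictly between consecutive $e_j$, and strictly above $e_k$. Removing the ranks $\rho(e_j)$ cuts $\Lambda$ into intervals $\Lambda_0,\dots,\Lambda_k$, and $L_j$ is a $\Lambda_j$-semilattice.

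The Schur complement in $G_\Lambda$ of the block indexed by the $\rho(e_j)$ is the inverse of the complementary block of $Q_\Lambda$. Since $Q_\Lambda$ is tridiagonal, it equals $G_{\Lambda_0}\oplus\dots\oplus G_{\Lambda_k}$. Hence a neighbourhood of $z$ is isometric to a neighbourhood of a point $(z',o,\dots,o)$ in

$$\mathbb R^k\times X_{\Lambda_0}(L_0)\times\dots\times X_{\Lambda_k}(L_k).$$

The coordinate of $\sum t_ee$ in $X_{\Lambda_j}(L_j)$ is its partial sum over $L_j$. The coordinate in $\mathbb R^k$ depends only on the coefficient carried by each rank.

(b) *No lines below an element.* Suppose that the $\varepsilon_i$ occurring in $Q_\Lambda$ are positive, and let $e\in L$. The points supported in $\{e':e'\le e\}$ form a closed subcone $X_{\le e}$. Each nonzero point of it makes an acute angle with $e$, so any two make an angle less than $\pi$. Thus $X_{\le e}$ contains no geodesic line through $o$.

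Now let $n\ge2$, and suppose that positive $\varepsilon_1,\dots,\varepsilon_{n-2}$ have been chosen so that all subintervals of $[1,n-1]$ are good. We show, by downward induction on $i$, that $[i,n]$ is good whenever $\varepsilon:=\varepsilon_{n-1}$ is small enough. This allows us to choose $\varepsilon_{n-1}>0$ and continue. The case $i=n$ is known. Let $i<n$, $\Lambda=[i,n]$ and $\Lambda'=[i,n-1]$.

For a $\Lambda$-semilattice $L$, let $L'$ consist of its elements of rank less than $n$, and put $X=X_{\Lambda'}(L')$. For $f\in L$ of rank $n$, let $C_f\subset X$ consist of the points supported in $L_f=\{e:e<f\}$.

**Step 1: $C_f$ is closed and convex in $X$.** Let $L''$ be the union of two copies of $L'$,identified along $L_f$. Two elements in the same copy have the same common lower bounds as in $L'$. If $e,e'$ are in different copies, their common lower bounds are those of $e,e',f$ in $L$. So $L''$ is a $\Lambda'$-semilattice, and $X''=X_{\Lambda'}(L'')$ is CAT(0).

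Exchanging the copies defines an isometric involution $\iota$ of $X''$ whose fixed point set is $C_f$. Folding $X''$ onto $X$ is nonexpansive, so $X$ is isometrically embedded in $X''$. The claim follows.

**Step 2: If the boundary line $\ell$ of a flat half-plane in $X$ passes through $o$ and lies in $C_f$, then the half-plane lies in $C_f$.**

Otherwise the half-plane contains a line $\ell_1$ parallel to $\ell$ with a point outside $C_f$. The lines $\ell_1$ and $\iota\ell_1$ are distinct, and both are at bounded distance from $\ell$. So they bound a flat strip $\mathbb R\times[-w,w]$ in $X''$. The involution $\iota$ exchanges the two sides and moves points of the strip a bounded distance. It therefore acts by $(s,t)\mapsto(s,-t)$, and the middle line $\ell_0$ lies in $C_f$. Since $\Lambda'$ is good, $o\notin\ell_0$.

Let $z\in\ell_0$, and let $e\in L_f$ be the largest element of its support. By (a), a neighbourhood of $z$ in $X''$ splits inside a product $Y_1\times Y_2$ of CAT(0) spaces, where $Y_2$ is the cone formed from the elements above $e$. The involution $\iota$ acts trivially on $Y_1$. Parametrize the strip near $z$ as $(\Phi_1(s,t),\Phi_2(s,t))$, with $z$ at $(0,0)$.

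The path $t\mapsto\Phi_1(s,t)$ is a linearly reparametrized geodesic, and $\Phi_1(s,t)=\Phi_1(s,-t)$. So $\Phi_1$ does not depend on $t$. As a function of $s$, it is a geodesic of some speed $\beta\in[0,1]$. Consequently,

$$d^2\big(\Phi_2(s,t),\Phi_2(s',t')\big)=(1-\beta^2)(s-s')^2+(t-t')^2 .$$

If $\beta<1$, then $Y_2$ contains a flat disc centred at its apex. This is impossible, because subintervals of $\Lambda'$ are good. Hence $\beta=1$ and $\Phi_2(s,0)=o$.

Thus $e$ is also the largest element in the support of every point of $\ell_0$ near $z$. By connectedness, $\ell_0\subset X_{\le e}$. Dilations of $\ell_0$ by factors tending to $0$ converge to $\ell$. So $\ell\subset X_{\le e}$, contrary to (b).

**Step 3: $\Lambda$ is good when $\varepsilon=0$.** In this case $G_\Lambda=G_{\Lambda'}\oplus(1)$. So $X_\Lambda(L)$ is obtained from $X$ by attaching $C_f\times[0,\infty)$ along $C_f$, for each $f$ of rank $n$. By Step 1 and Lemma 2.6 (ii), it is CAT(0).

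Suppose it contains a flat plane $\Pi$ through $o$. Since $\Lambda'$ is good, $\Pi\not\subset X$, so some coefficient $t_f$ with $\rho(f)=n$ is positive somewhere on $\Pi$. The function $t_f$ is continuous, positively homogeneous, and locally affine where it is positive. Hence each component of $\Pi\cap\{t_f>0\}$ is an open half-plane whose boundary passes through $o$.

Let $H$ be such a component, $\ell\subset C_f$ its boundary, and $H'$ the opposite open half-plane. Either $H'\subset X$, or $H'$ is a component of $\Pi\cap\{t_{f'}>0\}$ for some $f'$ of rank $n$.

In the first case, Step 2 gives $H'\subset C_f$. In the second case, $\ell\subset C_f\cap C_{f'}$. If $f'\ne f$, this intersection is $\{o\}$ or $X_{\le f\wedge f'}$, which contradicts (b). So $f'=f$.

In both cases $\Pi\subset C_f\times[0,\infty)$. Then $t_f$ is a nonconstant nonnegative affine function on a plane, which is absurd.

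**Step 4: $\Lambda$ is good for small $\varepsilon$.** Suppose not, and take $\varepsilon^{(j)}\to0$ with counterexamples $L^{(j)}$. For large $j$, all proper subintervals of $\Lambda$ are good. By (a) and Lemma 2.6 (iii), the vertex links of $\Sigma_\Lambda(L^{(j)})$ are CAT(1). By Lemma 2.6 (iii) and (v), this complex contains an isometrically embedded circle of length $\omega_j\le2\pi$. The case $\omega_j=2\pi$ covers a flat disc at $o$.

Take four equally spaced points on the circle. In the cone, consecutive points are at distance $2\sin(\omega_j/8)$ and opposite points are at distance $2\sin(\omega_j/4)$.

The identity map from this cone to the cone with $\varepsilon=0$ is bi-Lipschitz, with constant tending to $1$. By Step 3, inequality (2.1) holds in the latter cone. It gives $2\cos^2(\omega_j/8)\le1+o(1)$, so $\omega_j\to2\pi$.

From now on use the metric with $\varepsilon=0$, and rescale the four points to have norm $1$. The angles between consecutive points tend to $\pi/2$, and those between opposite points tend to $\pi$.

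By Lemma 2.6 (v), geodesics in $\Sigma_\Lambda(L^{(j)})$ joining consecutive points use a bounded number of simplices. Replace $L^{(j)}$ by the closure of their vertex set under the meets that exist. This is a $\Lambda$-semilattice of bounded cardinality. The consecutive angles are unchanged, and the opposite angles do not decrease.

Passing to a subsequence, we may assume that the semilattice is a fixed finite $L$ and that the four points converge. In the CAT(1) space $\Sigma_\Lambda(L)$, the limits have consecutive distances $\pi/2$ and opposite distances $\pi$. The quadrilateral through them is therefore a closed local geodesic of length $2\pi$. By Lemma 2.6 (iv), it is isometrically embedded. Its cone is a flat plane through $o$, contrary to Step 3.

This completes the induction. The edges are shorter than $\pi/2$ because the entries of $G_\Lambda$ are positive. $\square$

**Theorem 3.6** *Let $S\subset\mathbb N$ be infinite and $M$-thin. There are a complete CAT(0) complex $X$ of dimension at most $2M-2$, a bijective isometry $T$ of $X$ with a unique fixed point $o$, a point $u\in X$, and a closed ball $K\not\ni o$, such that*

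$$T^{-n}u\in K\qquad\text{for all }n\in S. \tag{3.9}$$

*Suppose that there are infinitely many disjoint intervals on each of which $\alpha_n$ vanishes outside $S$ and has sum at least $1$. Then the iteration (1.3) with $U=T$ does not converge to $o$, whatever the starting point.*

*Proof* Let $L$ consist of all singletons of $\mathbb Z$ and all nonempty intersections of one or finitely many translates of $S$, ordered by inclusion. It is closed under nonempty intersections.

Suppose $e\in L$ has at least $M$ elements. Let $\nu(e)$ be the number of $t\in\mathbb Z$ with $e\subset S+t$. Thinness gives $1\le\nu(e)\le M-1$. Moreover, $e$ is the intersection of these translates, so $\nu$ is strictly decreasing under inclusion. Put

$$\rho(e)=\begin{cases}|e|,&|e|<M,\\ 2M-1-\nu(e),&|e|\ge M.\end{cases}$$

Then $L$ is a $\Lambda$-semilattice with $\Lambda=[1,2M-2]$. By Theorem 3.5, $X=X_\Lambda(L)$ is a complete CAT(0) space.

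The translation $e\mapsto e-1$ preserves order and rank, so it induces an isometry $T$ of $X$. It fixes no element of $L$, since each element is a nonempty set that is bounded below. A chain has at most one element of each rank, so $o$ is the only fixed point of $T$.

Let $u$ and $v$ be the unit vectors in the directions of $\{0\}$ and $S$. For $n\in S$, the point $T^{-n}u$ is the unit vector in the direction of $\{n\}$. It shares a cell with $v$, and their inner product is a number $\kappa\in(0,1)$ independent of $n$. Hence

$$d^2(T^{-n}u,\kappa^{-1}v)\le\kappa^{-2}-1,\qquad d(o,\kappa^{-1}v)=\kappa^{-1}.$$

The ball $K$ with centre $\kappa^{-1}v$ and radius $(\kappa^{-2}-1)^{1/2}$ satisfies (3.9) and does not contain $o$.

Put $z_n=T^{1-n}x_n$. Then $z_{n+1}=\alpha_nT^{-n}u\oplus(1-\alpha_n)z_n$. By convexity,

$$d(z_{n+1},K)\le(1-\alpha_n)d(z_n,K)\qquad\text{whenever }n\in S\text{ or }\alpha_n=0. \tag{3.10}$$

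So $d(z_n,K)$ is multiplied by at most $\exp(-1)$ across each of the given intervals. If $x_n\to o$, then $z_n\to o$ and $d(z_n,K)\to d(o,K)>0$. This is a contradiction. $\square$

For random anchoring, the sufficient condition and the obstruction meet.

**Theorem 3.7** *Let $\{q_n\}\subset(0,1]$ be nonincreasing with $\sum q_n=\infty$, and let $S$ contain each $n$ independently with probability $q_n$.*

(i) *If $\log q_n/\log n\to0$, then almost surely $\alpha^S$ is acceptable for complete CAT(0) spaces.*

(ii) *Otherwise, almost surely $\alpha^S$ is not acceptable. More precisely, (1.3) fails to converge to the unique fixed point of some isometry of a complete CAT(0) complex, whose dimension is bounded in terms of $\{q_n\}$.*

*Proof* We work on an event of probability one on which Lemma 2.5 holds. Since $\{q_n\}$ is nonincreasing, $|(1-z)\sum_{k\le l}q_kz^k|\le2$ for $|z|=1$. Thus

$$E_n\le2W_n+2. \tag{3.11}$$

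(i) Here $\bar s_n\ge nq_n=n^{1-o(1)}$. So $s_n=n^{1-o(1)}$ and $E_n=O(\sqrt{n\log n})$, and Corollary 3.4 applies.

(ii) There is $\gamma\in(0,1/2)$ such that $q_a\le a^{-2\gamma}$ for infinitely many $a$. Put $Z=\{k:q_k\le k^{-\gamma}\}$. By Lemma 2.5 (iii), some tail $S'$ of $S\cap Z$ is $M$-thin.

We claim that there are intervals $[a_j,b_j]$ with

$$a_j\to\infty,\qquad S\cap[a_j,b_j]\subset S',\qquad s_{b_j}/s_{a_j}\to\infty. \tag{3.12}$$

This is clear if $Z$ contains all large integers. Otherwise, take a large $a$ with $q_a\le a^{-2\gamma}$. By monotonicity, $[a,a^2]\subset Z$. Let $b+1$ be the first integer after $a$ that is not in $Z$. Then

$$\bar s_{b+1}\ge(b+1)q_{b+1}>(b+1)^{1-\gamma}>a^{2-2\gamma}.$$

Since $s_a\le a$, the claim follows from Lemma 2.5 (i).

By (3.12), the sums of $\alpha^S$ over these intervals tend to infinity. Pass to disjoint intervals and apply Theorem 3.6 to $S'$. $\square$

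In Hilbert spaces, polynomial sparsity does no harm.

**Theorem 3.8** *Let $0<\gamma<1$, and let $S$ contain each $n$ independently with probability $n^{-\gamma}$. Almost surely, $\alpha^S$ is acceptable for Hilbert spaces.*

*Proof* Write $\alpha=\alpha^S$. By Lemma 2.5, $s_n\sim n^{1-\gamma}/(1-\gamma)$ and $W_n=o(s_n)$. By (3.8), every window $[a,b]$ has $b=O(a)$. Abel summation lets us replace $\mathbf 1_S(k)$ by $k^{-\gamma}$ in the numerator of $\alpha_k$, and we obtain

$$\sum_{k=a}^b\alpha_kz^k=(1-\gamma)\sum_{k=a}^b\frac{z^k}k+o(1)\qquad(a\to\infty), \tag{3.13}$$

uniformly over windows and over $|z|=1$.

We verify (3.1) with $\theta=0$. Fix $\varepsilon$, take $[a,b]$ as in Lemma 3.1, and put $n=b-a+1$. On $\{0,\dots,n-1\}$, let $\mu$ and $\nu$ be the probabilities proportional to $\alpha_{a+k}$ and $1/(a+k)$. By (3.13), $n\to\infty$ and $\nu(0)=O(1/n)$. Applying (3.13) also to initial subintervals, we get

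$$\max_{l<n}\max_{|z|=1}\Big|\sum_{k\le l}(\mu(k)-\nu(k))z^k\Big|\to0. \tag{3.14}$$

Let $y\in B$ and $y_k=U^ky$. All estimates below are uniform in $y$. For probabilities $\xi,\xi'$ put

$$\bar y_\xi=\sum_k\xi(k)y_k,\qquad D(\xi,\xi')=\sum_{k,l}\xi(k)\xi'(l)\|y_k-y_l\|^2 .$$

First consider $g(k)=\sum_l\nu(l)\|y_k-y_l\|^2$. Since $\nu$ is nonincreasing and $U$ is nonexpansive, $g(k+1)\le g(k)+4R^2\nu(0)$. So $g$ has total variation $O(1)$ on $[0,n-1]$. By (3.14) with $z=1$,

$$D(\mu,\nu)=D(\nu,\nu)+o(1). \tag{3.15}$$

Next fix $\kappa\in(0,1)$. Let $\mu_t,\nu_t$ be the translates of $\mu,\nu$ to the right by $t$, and let $\operatorname{Av}$ denote the average over $0\le t<\lceil\kappa n\rceil$. For uniformly bounded vectors $v_k$, Parseval's identity and (3.14) give

$$\operatorname{Av}\Big\|\sum_k(\mu(k)-\nu(k))v_{k+t}\Big\|^2\to0 .$$

Apply this to $v_k=y_k-p$ and to $v_k=\|y_k-p\|^2$, and use

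$$\tfrac12D(\xi,\xi)=\sum_k\xi(k)\|y_k-p\|^2-\|\bar y_\xi-p\|^2 .$$

By nonexpansiveness, and since $\|\nu_t-\nu\|_1=O(\kappa)$,

$$D(\mu,\mu)\ge\operatorname{Av}D(\mu_t,\mu_t)=\operatorname{Av}D(\nu_t,\nu_t)+o(1)\ge D(\nu,\nu)-O(\kappa)-o(1).$$

As $\kappa$ is arbitrary, $D(\mu,\mu)\ge D(\nu,\nu)-o(1)$. Together with (3.15), this gives

$$\|\bar y_\mu-\bar y_\nu\|^2=D(\mu,\nu)-\tfrac12D(\mu,\mu)-\tfrac12D(\nu,\nu)\le o(1).$$

Therefore

$$\sum_k\mu(k)\|u-y_k\|^2=\|u-\bar y_\mu\|^2+\tfrac12D(\mu,\mu)\ge\sum_k\nu(k)\|u-y_k\|^2-o(1).$$

By Lemma 2.2 and summation by parts, the last sum is at least $r^2-\delta-o(1)$ for every $\delta>0$. This proves (3.1), and Lemma 3.1 completes the proof. $\square$

**Corollary 3.9** *For every $m$ there is a sequence satisfying C1, C2 and C3(1), …, C3($m$) that is acceptable for Hilbert spaces but not for finite-dimensional complete CAT(0) spaces.*

*Proof* Take $q_n=n^{-\gamma}$ with $0<\gamma<1/(m+1)$. By Lemma 2.5 and (3.11), the quantity in (3.7) is almost surely

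$$O\big(n^{((m+1)\gamma-1)/2}\sqrt{\log n}\big),$$

which tends to $0$. So (3.7) holds for $m$, and hence for all smaller orders. Apply Corollary 3.4 and Theorems 3.7 (ii) and 3.8. $\square$

## 4 Application and example

### 4.1 Application to ergodic averages

The barycentre $c$ of points $z_1,\dots,z_n$ in a complete CAT(0) space is the minimizer of $\sum d^2(\cdot,z_i)$. By [20], it satisfies

$$\frac1n\sum_id^2(y,z_i)\ge\frac1n\sum_id^2(c,z_i)+d^2(c,y)\qquad(y\in X), \tag{4.1}$$

and also Jensen's inequality $f(c)\le\frac1n\sum f(z_i)$ for continuous convex $f$.

For unitary operators, the mean ergodic theorem holds almost surely along random sets of density $n^{-\gamma}$, for every $\gamma\in(0,1)$ [3]. For barycentres, the threshold is that of Theorem 3.7.

**Theorem 4.1** *Let $\{q_n\}$ and $S$ be as in Theorem 3.7. Almost surely, the following statements are equivalent.*

(i) *For every complete CAT(0) space $X$, every bijective isometry $T$ of $X$ with a fixed point, and every $u\in X$, the barycentres $c_n$ of $(T^ku)_{k\in S,\,k\le n}$ converge to the fixed point nearest to $u$.*

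(ii) *$\log q_n/\log n\to0$.*

*Proof* Assume (ii), and let $\mu$ be uniform on $S\cap[1,n]$. By Lemma 2.3,

$$V_m(\mu)\le\frac{E_n}{s_n}\Big(\frac{2n}{s_n}\Big)^{m/2}.$$

This tends to $0$ for every $m$, by the proof of Theorem 3.7 (i). Theorem 3.2, with $U=T^{-1}$ and $y=c_n\in B$, gives

$$\sum_k\mu(k)d^2(T^ku,c_n)\ge r^2-o(1).$$

Since $d(T^ku,p)=r$ for all $k$, inequality (4.1) with $y=p$ yields $d(c_n,p)\to0$.

If (ii) fails, take $S'$ and $[a_j,b_j]$ as in (3.12). Use the inverse of the isometry given by Theorem 3.6 for $S'$. By (3.9) and Jensen's inequality, $d(c_{b_j},K)=O(s_{a_j}/s_{b_j})\to0$. As $o\notin K$, the barycentres do not converge to $o$. $\square$

### 4.2 A two-dimensional example

The separation between Hilbert and CAT(0) spaces can be seen without Theorem 3.5. Let $q_n=n^{-\gamma}$ with $3/4<\gamma<1$.

Consider solutions in $S$ of $n+k=l+l'$ with $k<l'\le l<n$. Since $l\ge n/2$, their expected number for a given $n$ is $O(n^{2-4\gamma}+n^{1-3\gamma})$. This is summable in $n$. So almost surely some tail $S'$ of $S$ contains no solution, which means that $S'$ is $2$-thin.

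Form the bipartite graph with vertices $u_n$ and $v_t$, for $n,t\in\mathbb Z$. Join $u_n$ to $v_t$ by an edge of length $\pi/3$ when $n-t\in S'$. There are no $4$-cycles, so every cycle has length at least $2\pi$. The Euclidean cone $X$ over this graph is therefore a complete two-dimensional CAT(0) space.

Let $T$ lower all indices by $1$, and take $u=u_0$. The only fixed point of $T$ is the apex $o$. For $n\in S'$,

$$d^2(T^{-n}u,2v_0)=1+4-4\cos(\pi/3)=3 .$$

Apply (3.10) to the ball with centre $2v_0$ and radius $\sqrt3$. By C2, Halpern's iteration with parameters $\alpha^S$ satisfies

$$\liminf_{n\to\infty}d(x_n,o)\ge2-\sqrt3$$

from every starting point. By Theorem 3.8, the same parameters almost surely give strong convergence for every nonexpansive mapping with a fixed point in every Hilbert space.
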